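# On the Exact Conditions for Polynomial Sized Stationary MDP Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Markov Decision Process (MDP) is described by circuits, one would like an optimal policy to be described by a circuit of comparable size. Liberatore showed that this is not always possible unless NP ⊆ P/poly, and Allender, Arora, Kearns, Moore, and Russell replaced NP with PSPACE. In this paper, the exact condition is determined for stationary policies and a finite horizon: optimal policies of polynomial size always exist if and only if $\mathrm{EXP^{NP}}\subseteq\mathrm{P/poly}$. The lower bound needs only two actions, rewards in $\{0,1\}$, and horizon three. If the probabilities are binary fractions rather than arbitrary fractions, or if only near-optimality is required, the exact condition is NEXP ⊆ P/poly. The constructions also give an unconditional lower bound for constant-depth policies with modular gates, and show that the stationary policy existence problem is NEXP-complete.

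## 1. Introduction

A Markov Decision Process (MDP) models an agent whose actions have random outcomes. In planning applications, a state is usually an assignment to Boolean variables. The states are then too many to be listed, and the process is described succinctly, for example by circuits. A policy has to be stored in a similar form. The simplest policies are the stationary ones, which look at the current state only.

A short description of the process does not guarantee a short description of a good policy. The main result of Liberatore (2004, Corollary 1) is that, if all succinct MDPs have optimal policies of size polynomial in the size of the MDP and the horizon, then NP ⊆ P/poly. This holds both for stationary and for history-dependent policies. Allender, Arora, Kearns, Moore, and Russell (2002) obtained the stronger conclusion PSPACE ⊆ P/poly, even from approximately optimal policies.

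PSPACE is a natural stopping point, because dynamic programming over a polynomial horizon can be done in polynomial space. For history-dependent policies it is indeed the limit. Dynamic programming, however, does not find the best stationary policy. A state may be reached at two different times, and a stationary policy must serve both with the same action.

The main result of this paper (Theorem 5) is the following equivalence.

> All succinct MDPs have optimal stationary policies of size polynomial in the size of the MDP and the horizon if and only if $\mathrm{EXP^{NP}}\subseteq\mathrm{P/poly}$. The equivalence remains true for MDPs with two actions, rewards in $\{0,1\}$, and horizon three.

Since $\mathrm{NP}\subseteq\mathrm{PSPACE}\subseteq\mathrm{EXP}\subseteq\mathrm{NEXP}\subseteq\mathrm{EXP^{NP}}$, this conclusion implies both earlier ones. Since it is also sufficient, it cannot be strengthened.

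The lower bound (Section 4) has two parts. First, stationarity is used to force a policy to write down an exponentially long nondeterministic computation. Second, the policy is made to express an exponentially long integer as a sum of fractions with short denominators. Maximizing the expected reward then maximizes this integer, and so answers exponentially many adaptive NP queries. The converse is proved next (Section 5).

The second part of the lower bound depends on exact optimization with arbitrary fractions. When the precision is limited, the exact condition is NEXP ⊆ P/poly, which still implies both earlier conclusions (Section 6). Exponential horizons and exponential size bounds are then considered (Section 7). The relation to the literature is discussed at the end (Section 8).

## 2. Markov Decision Processes

The model is that of Liberatore (2004), with the format of the numbers made explicit.

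**Definition 1** *A succinct MDP is a tuple $\mathcal M=\langle\mathcal V,s_0,\mathcal A,t,r\rangle$. Its states are the assignments to the Boolean variables $\mathcal V$, the initial state is $s_0$, and $\mathcal A$ is an explicit list of actions. The circuit $t$ outputs the probability $t(s,s',a)$ that $a$ leads from $s$ to $s'$, as a numerator and a denominator in binary. The circuit $r$ outputs the integer reward of a state. The MDP is dyadic if all the denominators are powers of two.*

Liberatore uses probabilities such as $1/3$ and $1/n$, while other authors allow only binary fractions (Lusena, Goldsmith, & Mundhenk, 2001). Both conventions are covered below.

The length of the description of $\mathcal M$ is written $\|\mathcal M\|$. It bounds $|\mathcal V|$, $|\mathcal A|$, and the length of every output of $t$ and $r$. With horizon $T\ge1$, actions are executed at times $0,\dots,T-1$, and the expected reward of a policy $P$ is
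$$R(P)=\mathbb E\,[\,r(s_0)+r(s_1)+\dots+r(s_T)\,].$$

**Definition 2** *A stationary policy maps states to actions, and a history-dependent policy maps sequences of states to actions. An optimal stationary policy maximizes $R$ among stationary policies. A policy is globally optimal if it maximizes $R$ among history-dependent policies. The size of a policy is the size of a smallest circuit computing it.*

An output that names no action is read as the first action. A *randomized* stationary policy gives a distribution over actions for each state, which is sampled afresh at each step. It is represented by a circuit with additional random inputs.

Call a state a *choice state* if the actions do not all have the same effect there. In the MDPs built below, no choice state can occur twice before time $T$. Drawing all the actions in advance, independently for each state, then gives the same distribution of trajectories as drawing them when needed. Hence, in these MDPs, the expected reward of a randomized stationary policy is the average of those of the deterministic stationary policies drawn from it. This is referred to as the *averaging property*.

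## 3. Complexity, Witnesses, and Circuits

P/poly is the class of languages with circuits of polynomial size. NE and NEXP are the classes defined by nondeterministic time $2^{O(n)}$ and $2^{n^{O(1)}}$. The classes $\mathrm{E^{NP}}$ and $\mathrm{EXP^{NP}}$ are defined by the same time bounds for deterministic machines with a satisfiability oracle, whose queries may be exponentially long.

By padding, every language in NEXP reduces in polynomial time to one in NE, and every language in $\mathrm{EXP^{NP}}$ reduces to one in $\mathrm{E^{NP}}$. In each of these pairs, therefore, one class is in P/poly exactly when the other is. MA is the class of languages with polynomially long certificates that can be checked in randomized polynomial time with bounded error.

**Definition 3** *A generator is a nondeterministic machine that, on input $1^n$ with $n\ge1$, runs in time $2^{O(n)}$, has at least one accepting run, and outputs a string $y_0\dots y_{H-1}$ of bits on every accepting run. The length $H$ is a power of two computable in time polynomial in $n$.*

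Three known results are needed. The first is the succinct form of the Cook–Levin theorem (Papadimitriou & Yannakakis, 1986).

**Fact 1** *For every generator there are 3CNF formulas $\Phi_n$, with $2^{O(n)}$ clauses, whose models restricted to the variables $y_0,\dots,y_{H-1}$ are exactly the outputs on $1^n$. The number of clauses, and the clause with a given index, are computable in time polynomial in $n$.*

Here $\Phi_n$ is the usual tableau formula of a one-tape machine, with the variables $y_i$ tied to the first cells of the last row.

The second result is due to Impagliazzo, Kabanets, and Wigderson (2002). Its part (a) is known as the easy witness lemma; see Williams (2013) for the formulation with arbitrary verifiers.

**Fact 2** *(a) Suppose that NEXP ⊆ P/poly. Let $V(x,y)$ be a deterministic verifier whose witness length and running time are $2^{|x|^{O(1)}}$. Then there is a polynomial $p$ such that every $x$ having an accepted witness has one whose $i$-th bit is computed from $i$ by a circuit of size $p(|x|)$.*

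*(b) NEXP ⊆ P/poly if and only if NEXP = MA.*

The third is the PCP theorem for NEXP (Babai, Fortnow, & Lund, 1991; Arora, Lund, Motwani, Sudan, & Szegedy, 1998; see Arora & Barak, 2009, Chapter 11). Fix an NEXP-complete language $L^*$.

**Fact 3** *There are a constant $\delta>0$, which is a power of $1/2$, and 3CNF formulas $\Psi_x$ with the following properties. The number of clauses of $\Psi_x$ is a power of two. This number, and the clause with a given index, are computable in time polynomial in $|x|$. If $x\in L^*$, then $\Psi_x$ is satisfiable. Otherwise, every assignment falsifies at least a fraction $\delta$ of its clauses.*

This form is obtained from a verifier with polynomially many random bits and constantly many nonadaptive queries. The test made for each random string is written as a fixed number of clauses, with its own auxiliary variables.

## 4. Super-polynomially Sized Stationary Policies

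The aim of this section is to make the truth table of a given language in $\mathrm{E^{NP}}$ appear inside every optimal stationary policy. The first step is an MDP whose optimal stationary policies are the heaviest independent sets of a graph.

A *succinct weighted graph* $G$ has vertex set $U=\{0,1\}^\ell$. It is given by a circuit for a symmetric and irreflexive adjacency relation, and a circuit that outputs a fraction $w(v)\in(0,1]$ for each vertex. Let $N=2^\ell$. The MDP $\mathcal M(G)$ has the following components.

**States:** There are four states $s_0$, $\mathsf{near}$, $\mathsf{goal}$, $\mathsf{stop}$, and three states $v$, $v^\circ$, $v^\dagger$ for each $v\in U$. A state is encoded by a three-bit tag followed by $\ell$ bits. Unused codes behave like $\mathsf{stop}$.

**Initial state:** The process starts in $s_0$.

**Actions:** There are two actions, $0$ and $1$.

**Transition function:** The only choice states are the vertices $v\in U$.

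- From $s_0$, for each $v\in U$, the process moves to $v$ with probability $w(v)/N$ and to $v^\dagger$ with probability $(1-w(v))/N$.
- In $v$, action $0$ leads to $\mathsf{goal}$ or $\mathsf{stop}$, each with probability $1/2$.
- In $v$, action $1$ draws $u\in U$ uniformly. The next state is $\mathsf{near}$ if $u=v$, is $u$ if $u$ is adjacent to $v$, and is $u^\circ$ otherwise.
- From $u^\circ$, the process moves to $\mathsf{goal}$ or $\mathsf{stop}$, each with probability $1/2$.
- From $\mathsf{near}$, it moves to $\mathsf{goal}$. From all remaining states, including $\mathsf{goal}$, it moves to $\mathsf{stop}$.

**Reward function:** The reward is $1$ in $\mathsf{goal}$ and $0$ elsewhere.

Each transition probability is found with at most one evaluation of a circuit of $G$. This is the purpose of keeping separate copies $u^\circ$ and $v^\dagger$: no sum over the vertices is ever needed. Thus $\mathcal M(G)$ can be built in polynomial time.

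**Theorem 1** *A stationary policy $P$ is an optimal stationary policy of $\mathcal M(G)$ with horizon $3$ if and only if $I=\{v\in U\mid P(v)=1\}$ is an independent set of maximum weight.*

*Proof.* The goal is visited at most once, so $R(P)$ is the probability of reaching it by time $3$. Let $d_I(v)$ be the number of neighbors of $v$ in $I$, and suppose that the state at time $1$ is $v$.

If $v\notin I$, the goal is reached with probability $1/2$. If $v\in I$, there are three cases for the vertex $u$ that is drawn.

- If $u=v$, the goal is reached at time $3$.
- If $u$ is a neighbor of $v$ in $I$, action $1$ is executed in $u$ at time $2$, and the goal is not reached in time.
- For every other $u$, the goal is reached at time $3$ with probability $1/2$.

The probability of success from $v\in I$ is therefore
$$\frac1N\left(1+\frac{N-1-d_I(v)}2\right)=\frac12+\frac{1-d_I(v)}{2N}.$$
Summing over the state at time $1$ gives
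$$R(P)=\frac{1}{2N}\sum_{v\in U}w(v)+\frac{F(I)}{2N^2},\qquad\text{where } F(I)=\sum_{v\in I}w(v)\bigl(1-d_I(v)\bigr).\tag{1}$$

If some $v\in I$ has a neighbor in $I$, then
$$F(I\setminus\{v\})-F(I)=w(v)\bigl(d_I(v)-1\bigr)+\sum_{u\in I\text{ adjacent to }v}w(u)>0.$$
Every maximizer of $F$ is thus independent. On an independent set, $F$ equals the total weight. □

The second step turns the choice of the best output of a generator into an independent set problem. It uses the classical reduction from satisfiability (Karp, 1972). Given coefficients $\beta_0,\dots,\beta_{H-1}\in[0,1]$, the *score* of an output $y$ is $\sum_i\beta_iy_i$.

**Theorem 2** *For every generator there are graphs on $\{0,1\}^{\ell}$, where $\ell=O(n)$, with adjacency circuits constructible in time polynomial in $n$ and with vertices $q_0,\dots,q_{H-1}$, such that the following holds for all coefficients $\beta_i\in[0,1]$. Give $q_i$ the weight $\frac12+\frac{\beta_i}{4H}$, and give all other vertices the weight $\frac12$. If $I$ is an independent set of maximum weight, then the string $y$ defined by $y_i=1\iff q_i\in I$ is an output of maximum score. The code of $q_i$ consists of the binary digits of $i$ and of bits that do not depend on $i$.*

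*Proof.* A list of clauses with four literal positions each is formed. For $0\le i<H$, clause number $i$ is
$$y_i\vee\neg y_i\vee\neg y_i\vee\neg y_i.$$
These are followed by the clauses of $\Phi_n$ from Fact 1, with literals repeated to fill four positions. The last clause is repeated until the length $m$ of the list is a power of two.

The vertices are the pairs $(c,j)$, where $0\le c<m$ and $0\le j<4$. Each is labeled by the literal in position $j$ of clause $c$. Two distinct vertices are adjacent if they belong to the same clause or have complementary labels. Let $q_i=(i,0)$. The claims about $\ell$, the circuits, and the codes follow from Fact 1.

An independent set has at most one vertex in each clause. Call it *full* if it has exactly one in each. The labels of a full set $I$ are consistent, and every assignment making them true satisfies $\Phi_n$. Because of clause $i$, such an assignment makes $y_i$ true exactly when $q_i\in I$. The string $y$ defined by $I$ is therefore an output, and the weight of $I$ is
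$$\frac m2+\frac{1}{4H}\sum_i\beta_iy_i.$$

Conversely, every output comes from a full set: extend it to a model of $\Phi_n$, and pick a true literal in each clause. In particular, full sets exist. An independent set that is not full has weight at most $(m-1)/2+1/4<m/2$. The independent sets of maximum weight are thus the full sets whose outputs have maximum score. □

The third step is to design the generator. By an argument of Krentel (1988), the correct answers to adaptive NP queries form the lexicographically largest sequence in which every positive answer can be certified. This suggests giving the $j$-th answer the coefficient $2^{-j}$. Here, however, $j$ is exponential in $n$, so a small circuit cannot output this coefficient. The solution is to let the generator itself convert the answers into a form that can be scored with short fractions.

**Theorem 3** *For every $L\in\mathrm{E^{NP}}$ there are succinct MDPs $\mathcal M_n$, constructible in time polynomial in $n$, with $O(n)$ variables, two actions, and rewards in $\{0,1\}$, such that every optimal stationary policy $P$ for horizon $3$ satisfies*
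$$P(q_x)=1\iff x\in L\qquad\text{for all }x\in\{0,1\}^n.$$
*The state $q_x$ consists of $x$ and of bits that do not depend on $x$. If $L\in\mathrm{NE}$, the MDPs can be chosen dyadic.*

*Proof.* Strings $x$ are identified with numbers below $2^n$. By Theorems 1 and 2, it suffices to give a generator, and fractions $\beta_i$ computable in time polynomial in $n$, such that every output of maximum score begins with the truth table of $L$ on $\{0,1\}^n$.

*The case $L\in\mathrm{NE}$.* The usual census argument applies. For each $x$ in turn, the generator either writes $0$, or guesses an accepting computation on $x$ and writes $1$. It rejects if a guess is wrong. Let $H=2^n$ and let all coefficients be $1$. The truth table is the only output of maximum score, and all the probabilities of the resulting MDP are dyadic.

*The general case: guessing the answers.* Let $D$ be a deterministic machine with a satisfiability oracle that prints the truth table in time $2^{O(n)}$. By adding a clock and dummy queries, it can be assumed that, whatever answers it receives, $D$ runs in time $2^{O(n)}$, prints $2^n$ bits, and asks exactly $K=2^{cn}$ queries, for a constant integer $c\ge1$.

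The generator simulates $D$, guessing the answers $b_1,\dots,b_K$. Whenever it guesses $b_j=1$, it also guesses an assignment for the $j$-th query, and rejects if this is not a model. Let
$$W=\sum_{j=1}^K b_j2^{K-j}.$$

The correct sequence $b^*$ occurs on some accepting run. Consider an accepting run with $b\ne b^*$, and let $j$ be the first position where they differ. The $j$-th query is the same on both runs. If $b_j$ were $1$, this query would be satisfiable and $b_j^*$ would also be $1$. Hence $b_j=0$ and $b_j^*=1$. It follows that the accepting runs maximizing $W$ are exactly those with correct answers, and they all find the correct truth table.

*The general case: expressing $W$ by short fractions.* Let $p_1,\dots,p_K$ be the first $K$ primes. Since $K\ge2$, they are at most $B=K^2$, by the standard estimates for primes. Their product $Q$ satisfies $Q\ge2^K>W$. For each $j$, let $\alpha_j\in\{0,\dots,p_j-1\}$ be the solution of
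$$\alpha_j\cdot(Q/p_j)\equiv W\pmod{p_j}.$$

The integer $\sum_j\alpha_jQ/p_j$ is congruent to $W$ modulo every $p_j$, and hence modulo $Q$. It lies in $[0,KQ)$, so it equals $W+eQ$ for an integer $e$ with $0\le e<K$. Dividing by $Q$ gives
$$(K-e)+\sum_{j=1}^K\frac{\alpha_j}{p_j}=K+\frac WQ.\tag{2}$$
The generator computes the primes, the $\alpha_j$, and $e$ in time polynomial in $K$, which is $2^{O(n)}$.

Its output consists of the $2^n$ bits printed by $D$, followed by $B$ blocks of $B$ bits each, followed by zeros up to length $H=2B^2$. The blocks are numbered from $1$. Block $1$ begins with $K-e$ ones, and block $p_j$ begins with $\alpha_j$ ones. All other bits of the blocks are zero.

Every position in block $d$ has coefficient $1/d$, and the positions outside the blocks have coefficient $0$. These coefficients are computable in time polynomial in $n$. By (2), the score of the output is $K+W/Q$. Since $K$ and $Q$ do not depend on the run, maximizing the score is the same as maximizing $W$. □

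A circuit for $L$ on inputs of length $n$ is thus obtained from any circuit for an optimal stationary policy by fixing some of its inputs.

Randomization does not help. By the averaging property, every deterministic policy drawn with positive probability from an optimal randomized stationary policy is itself optimal. The action in $q_x$ is therefore correct with probability one, and the random inputs can be fixed as well.

The large number of successors is not essential either. If each uniform vertex is drawn one bit per step, every action has at most two outcomes, and (1) holds unchanged for horizon $2\ell+2$.

## 5. Finding Small Policies

The converse of the lower bound follows from an algorithm working on the explicit tables. Let
$$Z=2^{|\mathcal V|}+\|\mathcal M\|+T,$$
and let $\Delta$ be the product of all the denominators in the table of $t$. The length of $\Delta$ is at most $4^{|\mathcal V|}\,|\mathcal A|\,\|\mathcal M\|$.

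For a stationary policy $P$, the number $\Delta^TR(P)$ is an integer whose length is polynomial in $Z$. Backward induction computes it from the table of $P$ in time polynomial in $Z$. The globally optimal expected reward can be computed within the same bound.

**Theorem 4** *The table of the lexicographically first optimal stationary policy can be computed in time polynomial in $Z$ with an NP oracle.*

*Proof.* Consider the following question: given the explicit tables, $T$ in unary, an integer $k$, and a string, is there a policy table beginning with that string and satisfying $\Delta^TR(P)\ge k$? By the preceding remarks, it is in NP. Binary search on $k$ finds the optimum with a number of queries polynomial in $Z$. The table is then determined one bit at a time. □

The main result can now be proved.

**Theorem 5** *The following statements are equivalent.*

1. $\mathrm{EXP^{NP}}\subseteq\mathrm{P/poly}$.
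2. *There is a polynomial $p$ such that every succinct MDP $\mathcal M$ with horizon $T$ has an optimal stationary policy of size at most $p(\|\mathcal M\|+\log T)$.*
3. *The same holds with the bound $p(\|\mathcal M\|+T)$.*
4. *There is a polynomial $p$ such that every succinct MDP $\mathcal M$ with two actions and rewards in $\{0,1\}$ has an optimal stationary policy for horizon $3$ of size at most $p(\|\mathcal M\|)$.*

*Proof.* Assume statement 1. Consider the tuples $\langle\mathcal M,T,s,i\rangle$, with $T$ in binary, such that the policy of Theorem 4 chooses in $s$ an action whose $i$-th bit is $1$. Since $Z$ is at most exponential in the length of the tuple, these tuples form a language in $\mathrm{EXP^{NP}}$. This language therefore has circuits of polynomial size. Fixing $\mathcal M$ and $T$, and taking one copy of the circuit for each $i$, gives statement 2.

Statement 2 implies statement 3, which implies statement 4. By Theorem 3, statement 4 gives circuits of polynomial size for every language in $\mathrm{E^{NP}}$. Statement 1 follows by padding. □

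The inclusion $\mathrm{EXP^{NP}}\subseteq\mathrm{P/poly}$ implies $\mathrm{EXP^{NP}}=\mathrm{EXP}$ (Buhrman & Homer, 1992), and EXP ⊆ P/poly implies EXP = MA (Babai, Fortnow, Nisan, & Wigderson, 1993). The collapse caused by small policies is therefore much larger than that of the polynomial hierarchy.

**Corollary 1** *If all succinct MDPs have optimal stationary policies of size polynomial in $\|\mathcal M\|+T$, then $\mathrm{MA}=\mathrm{PSPACE}=\mathrm{EXP}=\mathrm{NEXP}=\mathrm{EXP^{NP}}$.*

The next theorem explains the roles of stationarity and of the third step. Its first part is a non-uniform version of Theorem 10 of Liberatore (2004). A proof is included because, with arbitrary fractions, expected rewards may be exponentially long.

**Theorem 6** *If PSPACE ⊆ P/poly, then every succinct MDP has a globally optimal history-dependent policy of size polynomial in $\|\mathcal M\|+T$. For $T\le2$, it also has an optimal stationary policy of polynomial size.*

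*Proof.* Let $J_k(s)$ be $\Delta^k$ times the best expected reward from $s$ with $k$ steps left. These are integers satisfying $J_0=r$ and
$$J_k(s)=\Delta^kr(s)+\max_{a\in\mathcal A}\sum_{s'}\bigl(\Delta\cdot t(s,s',a)\bigr)J_{k-1}(s').$$
The factor $\Delta\cdot t(s,s',a)$ is the product of one numerator and all the other denominators.

Iterated sums, iterated products, and comparisons of integers are in uniform NC, and so can be computed in space polylogarithmic in the input length. Each bit of the table $J_k$ can thus be computed from $J_{k-1}$ in workspace polynomial in $\|\mathcal M\|+T$. If the bits of earlier tables are recomputed when needed, the recursion has depth at most $T$. The first maximizing action for given $\mathcal M$, $s$, and unary $k$ is therefore computable in polynomial space. By assumption, it has circuits of polynomial size. A history determines both $s$ and $k$, which proves the first claim.

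For $T\le2$, take an optimal stationary policy and keep its action in $s_0$. In any other state, an action can only be executed at the last step. Replacing it with the maximizing action for $k=1$ cannot decrease the expected reward. □

## 6. Bounding the Precision

In the proof of Theorem 3, the difference between correct and incorrect oracle answers may be doubly exponentially small. This section determines the condition for small policies when such differences are absent or ignored. It also covers MDPs in which nothing is lost by requiring stationarity.

Let $\Psi$ be a 3CNF formula whose number of clauses is a power of two. The dyadic MDP $\mathcal M(\Psi)$ has the following components.

**States:** There are $s_0$, $\mathsf{near}$, $\mathsf{goal}$, $\mathsf{stop}$, a state for each clause index, and two states $z$ and $z'$ for each variable name $z$.

**Initial state:** The process starts in $s_0$.

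**Actions:** There are three actions, $1$, $2$, and $3$.

**Transition function:**

- From $s_0$, the process moves to a uniformly chosen clause.
- In a clause, action $j$ selects its $j$-th literal. If this is $z$, the next state is $z$ or $\mathsf{stop}$, each with probability $1/2$. If it is $\neg z$, the next state is $z'$.
- From $z'$, the process moves to $z$.
- In $z$, action $1$ leads to $\mathsf{near}$. The other actions lead to $\mathsf{goal}$ or $\mathsf{stop}$, each with probability $1/2$.
- From $\mathsf{near}$, the process moves to $\mathsf{goal}$. From all remaining states, it moves to $\mathsf{stop}$.

**Reward function:** The reward is $1$ in $\mathsf{goal}$ and $0$ elsewhere.

For the formulas $\Psi_x$ of Fact 3, this MDP can be built in time polynomial in $|x|$. Its transitions can be sampled with fair coins within the same bound.

**Theorem 7** *With horizon $4$, no policy of $\mathcal M(\Psi)$ has expected reward above $1/2$, and the fixed sequence of actions $2,2,1,2$ attains $1/2$. If $\Psi$ is satisfiable, a stationary policy attains $1/2$. If every assignment falsifies at least a fraction $\delta$ of the clauses, every stationary policy, randomized or not, has expected reward at most $1/2-\delta/4$.*

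*Proof.* If the literal $z$ is selected, the state $z$ is reached at time $2$ with probability $1/2$. If $\neg z$ is selected, the state $z$ is reached at time $3$ with certainty, and it is then too late to pass through $\mathsf{near}$. The probabilities of reaching the goal are as follows.

| Selected literal | Action $1$ in $z$ | Action $2$ or $3$ in $z$ |
|---|---|---|
| $z$ | $1/2$ | $1/4$ |
| $\neg z$ | $0$ | $1/2$ |

No entry exceeds $1/2$. Executing action $1$ at time $2$ and action $2$ at time $3$ gives $1/2$ in both rows.

A stationary policy $P$ defines the assignment in which $z$ is true exactly when $P(z)=1$. A clause yields $1/2$ if its selected literal is true, and at most $1/4$ otherwise. If $\Psi$ is satisfiable, the policy can follow a model and select a true literal in every clause. If a fraction $\delta$ of the clauses is always false, the loss is at least $\delta/4$. The averaging property extends this bound to randomized policies. □

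Let $\varepsilon=\delta/8$, where $\delta$ is the constant of Fact 3. In each statement below, one polynomial is required to work for all the MDPs concerned.

**Theorem 8** *The following statements are equivalent.*

1. *NEXP ⊆ P/poly.*
2. *For every succinct MDP, horizon $T$, and integer $b\ge1$, some stationary policy of size polynomial in $\|\mathcal M\|+T+b$ has expected reward within $2^{-b}$ of the best stationary one.*
3. *Every dyadic MDP has an optimal stationary policy of size polynomial in $\|\mathcal M\|+T$.*
4. *Statement 3 holds for two actions, rewards in $\{0,1\}$, and horizon $3$.*
5. *Every succinct MDP that has a globally optimal stationary policy has one of size polynomial in $\|\mathcal M\|+T$.*
6. *Every dyadic MDP with three actions, rewards in $\{0,1\}$, and horizon $4$ that has a globally optimal stationary policy has a randomized stationary policy of polynomial size whose expected reward is within $\varepsilon$ of the optimum.*

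*Proof.* The cycles $1\Rightarrow2\Rightarrow3\Rightarrow4\Rightarrow1$ and $1\Rightarrow5\Rightarrow6\Rightarrow1$ are proved. The implications $3\Rightarrow4$ and $5\Rightarrow6$ are immediate.

$1\Rightarrow2$. Consider the verifier whose input is $\langle\mathcal M,1^T,\theta\rangle$, whose witness is a policy table, and which accepts when $R(P)\ge\theta$. It runs in exponential time, as seen in Section 5. Let $\theta$ be the largest multiple of $2^{-b}$ not exceeding the stationary optimum. Its length is polynomial in $\|\mathcal M\|+T+b$. By Fact 2(a), some accepted table is computed by a circuit of polynomial size.

$2\Rightarrow3$. In a dyadic MDP, every denominator divides $2^{\|\mathcal M\|}$. The expected reward of every deterministic policy is thus a multiple of $2^{-T\|\mathcal M\|}$. For $b=T\|\mathcal M\|+1$, the policy given by statement 2 is optimal.

$4\Rightarrow1$. The dyadic part of Theorem 3 gives NE ⊆ P/poly, and statement 1 follows by padding.

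$1\Rightarrow5$. Apply Fact 2(a) to the verifier that, on input $\langle\mathcal M,1^T\rangle$, accepts the policy tables whose expected reward equals the global optimum.

$6\Rightarrow1$. An MA protocol for $L^*$ is given. On input $x$, the certificate is a circuit for a randomized stationary policy of $\mathcal M(\Psi_x)$, within the size bound of statement 6. The verifier simulates $O(1/\varepsilon^2)$ independent runs of four steps. It accepts if the goal is reached in at least a fraction $1/2-3\varepsilon/2$ of them.

If $x\in L^*$, Theorem 7 shows that statement 6 applies, so some certificate has expected reward at least $1/2-\varepsilon$. If $x\notin L^*$, every certificate has expected reward at most $1/2-2\varepsilon$. By Chebyshev's inequality, the error probability is below $1/3$ in both cases. Since $L^*$ is NEXP-complete, NEXP = MA, and Fact 2(b) gives statement 1. □

Unless NEXP ⊆ P/poly, there is thus a family of MDPs that have an optimal plan of four fixed actions, and also an equally good stationary policy, but no stationary policies of polynomial size that come within $\varepsilon$ of them.

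If negative rewards are allowed, the same hypothesis excludes every multiplicative approximation. Give $\mathsf{goal}$ the reward $1/\varepsilon$ and $s_0$ the reward $1-1/(2\varepsilon)$, both of which are integer constants. The optimum becomes $1$, and a policy has positive expected reward only if its original expected reward exceeds $1/2-\varepsilon$.

## 7. Exponential Bounds

Arbitrary fractions are not the only source of high precision. If the horizon is written in binary, fair coins are enough to recover the condition of Theorem 5.

**Theorem 9** *All dyadic MDPs have optimal stationary policies of size polynomial in $\|\mathcal M\|+\log T$ if and only if $\mathrm{EXP^{NP}}\subseteq\mathrm{P/poly}$.*

*Proof.* One direction is part of Theorem 5. For the other, let $L\in\mathrm{E^{NP}}$. Modify the generator of Theorem 3 so that it outputs the bits printed by $D$, then $b_1,\dots,b_K$, and then zeros up to length $H=2K$. Give $b_j$ the coefficient $2^{-j}$, and give all other positions the coefficient $0$. The score is $W/2^K$, so the outputs of maximum score begin with the correct truth table.

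The vertex weights of Theorem 2 now have at most $\Lambda=K+\log_2K+3$ binary digits after the point. Each single digit is computable in time polynomial in $n$.

The first step of $\mathcal M(G)$ is replaced by a chain of states $(v,i,\sigma)$, where $1\le i\le\Lambda+1$ and $\sigma\in\{0,1,*\}$. In these states, all actions have the same effect.

- From $s_0$, the process moves to $(v,1,*)$ for a uniform $v$.
- For $i\le\Lambda$, the counter $i$ is increased by one. At the same time, if $\sigma=*$, then with probability $1/2$ it is replaced by the $i$-th digit of $w(v)$.
- From $(v,\Lambda+1,\sigma)$, the process moves to $v$ if $\sigma=1$, and to $\mathsf{stop}$ otherwise.

The $i$-th digit is selected with probability $2^{-i}$. The chain therefore ends in $v$, at time exactly $\Lambda+2$, with probability $w(v)/N$. For $T=\Lambda+4$, equation (1) holds as before, and every optimal stationary policy decides $L$ on the states $q_x$. The MDP is dyadic, its size is polynomial in $n$, and $\log T=O(n)$. Hence $L\in\mathrm{P/poly}$, and padding completes the proof. □

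Since Theorem 3 uses only $O(n)$ variables, it transfers exponential lower bounds as well. A sequence indexed by $n$ is said to *need exponential size* if, for some $\gamma>0$, it needs size at least $2^{\gamma n}$ for infinitely many $n$.

**Corollary 2** *Some language in $\mathrm{E^{NP}}$ needs exponential size if and only if there is a sequence of succinct MDPs with $O(n)$ variables and unary horizons, constructible in time polynomial in $n$, whose optimal stationary policies need exponential size. The horizon can then be taken to be $3$.*

*Proof.* One direction is Theorem 3. For the other, encode a state of the $n$-th MDP and the index of an action bit by a string of length exactly $cn$, for a suitable constant $c$. By Theorem 4, the bits of the lexicographically first optimal stationary policies form a language in $\mathrm{E^{NP}}$. If it had circuits of size $2^{o(n)}$, so would these policies. □

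The class $\mathrm E^{\Sigma_2^p}$ contains a language that needs size $\Omega(2^n/n)$ (Miltersen, Vinodchandran, & Watanabe, 1999). The condition of Corollary 2 therefore holds if P = NP.

In particular, suppose that P = PSPACE, so that the hypotheses of Liberatore and of Allender et al. are all false. Optimal stationary policies then have polynomial size for horizon $2$, by Theorem 6, but need exponential size for horizon $3$. Extending Theorem 5 to horizon $2$, or to history-dependent policies with a unary horizon, would thus prove P ≠ PSPACE.

The condition of Corollary 2 also follows from a weak form of derandomization. Ren and Williams (2026) give a function that needs size $\Omega(2^n/n)$ and is computable in time $2^{O(n)}$ with a promise-MA oracle and one bit of advice. If every promise-MA problem is solved by a language in $\mathrm{P^{NP}}$, treating the advice as an extra input bit gives an exponentially hard language in $\mathrm{E^{NP}}$.

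For restricted circuits, no hypothesis is needed. Williams (2014) proved that, for every depth $d$ and modulus $m$, there are $\gamma>0$ and a language in $\mathrm{E^{NP}}$ with no circuits of depth $d$ and size $2^{n^\gamma}$ made of NOT gates and of AND, OR, and $\mathrm{MOD}_m$ gates of unbounded fan-in. Fixing inputs preserves this class of circuits, so Theorem 3 gives the following.

**Corollary 3** *For all $d$ and $m$ there are $\gamma>0$ and MDPs $\mathcal M_n$ as in Theorem 3 such that, for infinitely many $n$, no such circuit of depth $d$ and size $2^{n^\gamma}$ computes an optimal stationary policy of $\mathcal M_n$ for horizon $3$.*

Finally, the constructions settle the stationary versions of three decision problems. Liberatore (2004) proves the next-action problem NP-hard. He leaves open whether policy existence, with no size bound or with a size bound in binary, is in PSPACE.

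**Corollary 4** *For succinct MDPs with a unary horizon, deciding whether some stationary policy has expected reward at least a given fraction is NEXP-complete, with or without a size bound in binary. Deciding whether some optimal stationary policy executes a given action in a given state is $\mathrm{EXP^{NP}}$-complete. Hardness holds for horizon $3$.*

*Proof.* A policy table, or a circuit within a size bound given in binary, can be guessed and evaluated in exponential time.

For hardness, build the graph in the proof of Theorem 2 from the $m$ clauses of $\Psi_x$ alone, and give every vertex weight $1$. It has an independent set of size $m$ exactly when $x\in L^*$. By Theorem 1 and (1), this happens exactly when a stationary policy attains $1/2+m/(2N^2)$. A size bound large enough for all policies has a binary representation of polynomial length.

The next-action problem is solved by finding the optimum as in Theorem 4 and asking one more query. Its hardness follows from Theorem 3 by padding. □

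## 8. Conclusions

The existence of small optimal stationary policies is equivalent to the existence of small circuits for an exponential-time class. The class depends on the available precision.

| Stationary policies required | Size polynomial in | They always exist if and only if |
|---|---|---|
| Optimal, arbitrary fractions | MDP and $T$ | $\mathrm{EXP^{NP}}\subseteq\mathrm{P/poly}$ |
| Optimal, dyadic probabilities | MDP and $\log T$ | $\mathrm{EXP^{NP}}\subseteq\mathrm{P/poly}$ |
| Optimal, dyadic probabilities | MDP and $T$ | $\mathrm{NEXP}\subseteq\mathrm{P/poly}$ |
| Within the constant $\varepsilon$ of optimal | MDP and $T$ | $\mathrm{NEXP}\subseteq\mathrm{P/poly}$ |

The lower bounds for general circuits remain conditional. The equivalences show that removing a condition is exactly the open problem of proving the corresponding circuit lower bound.

The closest earlier results are those of Liberatore (2004) and Allender et al. (2002). Their conclusions are NP ⊆ P/poly, $\mathrm{PSPACE}\subseteq\mathrm{NP^{PP}}$, and PSPACE ⊆ P/poly, and each follows from either condition in the table. The improvement concerns stationary policies with a finite horizon. For history-dependent policies with a unary horizon, Theorem 6 shows that the conclusion cannot go beyond PSPACE ⊆ P/poly. Allender et al. work with discounted rewards, Bayes networks, and linear reward functions, and these features are not addressed here.

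Other work concerns the complexity of the decision problems. Mundhenk, Goldsmith, Lusena, and Allender (2000) proved policy existence PSPACE-hard for succinct MDPs with a short horizon. EXP-hardness is known when the horizon is infinite (Littman, 1997) or as large as the number of states (Lusena et al., 2001). The first conditional bound on the size of policies, for partially observable processes, is due to Papadimitriou and Tsitsiklis (1987). More recently, Zhu, Huang, and Russell (2024) and Feng and Zhong (2024) have compared the circuit complexity of models, policies, and value functions for MDPs described by constant-depth circuits.

Several ideas in the proofs come from earlier work. Littman (1994) encoded a truth assignment in a stationary policy by giving all occurrences of a variable the same observation. Here the state is fully observed, and only the time is hidden. The lexicographic characterization of oracle answers is Krentel's (1988), and Ren and Williams (2026) also use it in the study of circuit size. Wojtczak (2018) used fractions with distinct prime denominators to prove that rational knapsack problems are strongly NP-complete. In the present setting, the reduction has no time to compute the exponentially many residues, so the policy is forced to compute them itself.

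Two questions remain. The constant $\varepsilon$ comes from the PCP theorem, and the largest loss for which Theorem 8 holds has not been determined. Also, the lower bounds apply to randomized stationary policies, but the matching upper bounds concern the best deterministic one. When a choice state can be visited repeatedly, randomization may increase the expected reward, and the exact optimum over randomized stationary policies is not covered by Theorem 5.
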